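# Continual SVD Truncation Diverges on Gaussian Features with Fast-Decaying Spectra: Lower Bounds for LoRanPAC

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual least squares can save memory by truncating the SVD of its features after every task. LoRanPAC (Peng et al., 2025) discards a fraction $\zeta$ of the SVD factors in this way, and its error bounds depend on an eigenvalue ratio generated by the run itself. We show that this dependence cannot be removed, even without distribution shift. Consider $T$ tasks of fixed size with i.i.d. Gaussian features, any fixed geometric spectrum, and dimension proportional to and at least the sample size. With high probability, at most tasks in the second half of the run, both the training and test errors are at least $T^{3-2\zeta}$ up to logarithmic factors if the labels are noisy. Without noise they are still at least $T^{2-2\zeta}$ up to logarithmic factors, for any fixed nonzero finitely supported ground truth. Offline truncation to the same rank has bounded error. The exponent $3-2\zeta$ is the best that holds over all geometric spectra. Predicting from only a quarter of the stored factors removes the dependence on the eigenvalue ratio.

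## 1 Introduction

A continual learner receives tasks one at a time and tries to match a learner that sees them all at once. With frozen features and the squared loss, this can be done exactly by storing the feature covariance, as in RanPAC (McDonnell et al., 2023). For wide features, that matrix is large and ill-conditioned. LoRanPAC (Peng et al., 2025) replaces it by an incremental SVD whose rank is a fraction $1-\zeta$ of the number of samples seen. It keeps the label-feature covariance exactly.

Peng et al. bound the resulting errors through a ratio $\gamma_t$ between the smallest eigenvalue kept now and the largest one discarded earlier. Their bounds are small when the truncation falls in a large spectral gap. Discarding a fixed percentage gives no control of $\gamma_t$, however. Could a better analysis dispense with it, at least for i.i.d. Gaussian data?

We show that it could not. All our results concern centered Gaussian features whose dimension lies between the total sample size and a constant multiple of it.

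- **Noisy labels.** Suppose the population eigenvalues halve every $L$ indices, where $L$ is at least the task size and $L\log^2M$ is small relative to the sample size $M$. At most tasks in the second half of the run, both errors are at least of order $(M/(L\log^2M))^{3-2\zeta}$ times the noise variance (Theorem 1). For a geometric spectrum, fixed task size and the default $\zeta=1/4$, this is $T^{5/2}$ up to logarithms.
- **Noiseless labels.** For geometric spectra, fixed task size and a fixed nonzero finitely supported ground truth, the errors diverge with exponent at least $2-2\zeta$ (Theorem 2).
- **Upper bounds.** Offline truncation, and a shorter readout from LoRanPAC's own memory, satisfy bounds free of $\gamma_t$ (Proposition 1). The exponent $3-2\zeta$ is attained by sufficiently steep geometric spectra (Proposition 2).

## 2 Technical Background

**Problem Setting.** Fix $\zeta\in(0,1)$ and $\kappa\ge1$. There are $T$ tasks of $m$ samples each, and $b=\zeta m$ is an integer. Put
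$$M_t=mt,\qquad M=M_T,\qquad k_t=(1-\zeta)M_t .$$
Task $t$ has features $H_t\in\mathbb R^{E\times m}$, where $M\le E\le\kappa M$. Write $H_{s:t}=[H_s,\dots,H_t]$ and $G_t=H_{1:t}H_{1:t}^\top$. Positive constants $c,C$ depend only on $\zeta$ and $\kappa$ and may change between occurrences.

**Continual and Offline Truncation.** Let $\mu_j(A)$ be the $j$-th largest eigenvalue of $A$. Let $\tau_k(A)$ retain its top $k$ eigenpairs, and let $A^+$ be its pseudoinverse. For one output coordinate, Algorithm 1 of Peng et al. computes
$$A_0=0,\qquad A_t=\tau_{k_t}(A_{t-1}+H_tH_t^\top),\qquad \widetilde w_t=A_t^+H_{1:t}y_{1:t}.$$
Its offline counterpart is $\overline w_t=\tau_{k_t}(G_t)^+H_{1:t}y_{1:t}$. Their Lemma 1 gives
$$0\preceq G_t-A_t\preceq a_tI,\qquad a_t=\sum_{s\le t}\mu_{k_s+1}(A_{s-1}+H_sH_s^\top).$$

**Model Assumption.** The features are i.i.d. $\mathcal N(0,\Lambda)$. By rotation equivariance we take $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_E)$ with $\lambda_1\ge\dots\ge\lambda_E>0$. For an integer $L\ge m$, we assume
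$$\lambda_{j+L}\le\lambda_j/2\qquad(1\le j\le E-L).\tag{1}$$
The labels are $y_{1:t}=H_{1:t}^\top w^*+\epsilon_{1:t}$, with i.i.d. centered noise of variance $\nu^2$ independent of the features. The training error and excess test error are
$$\mathrm{Train}_t(w)=\frac1{M_t}\mathbb E_\epsilon\|H_{1:t}^\top w-y_{1:t}\|^2,\qquad \mathrm{Test}(w)=\mathbb E_\epsilon\|\Lambda^{1/2}(w-w^*)\|^2.$$
All probabilities below are over the features.

## 3 LoRanPAC as a Triangular Random Matrix

This section explains the exponent informally. The proofs do not rely on it.

**Separated Eigenvalues.** Write the whitened memory $\Lambda^{-1/2}A_t\Lambda^{-1/2}$ as $R^\top R$, with $R$ upper trapezoidal. If consecutive $\lambda_j$ are far apart, discarding an SVD factor amounts to deleting the last row of $R$. That row is later rebuilt from new samples alone.

The row at distance $j$ from the bottom has therefore seen about $j/(1-\zeta)$ samples. Its squared diagonal entry is chi-squared with about that many degrees of freedom. Offline, every retained row has at least $\zeta M_t$ degrees of freedom.

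**The Exponent.** For fixed $m$, the leverage of a new sample is roughly
$$\prod_{j\le k_t}\Big(1+\frac{1-\zeta}{j}\Big)\asymp t^{1-\zeta},$$
and a few directions account for most of it. The exact label-feature covariance carries noise from all $M_t$ samples in those directions. This suggests an error of order $t\,(t^{1-\zeta})^2$.

**General Spectra.** Under (1), neighboring eigenvalues may be equal, and each truncation depends on all earlier ones. We compare probability densities, which avoids tracking this dependence along a trajectory. Each truncation increases the density relative to a triangular model by a controlled factor. The model's large deviations are small enough to absorb the product of all these factors.

## 4 Provably Divergent Training and Test Errors

**Noisy Labels.** Our main result needs no eigengap.

**Theorem 1.** *Assume the model of Section 2. Let $\delta\in(0,1/4)$ and $L\log^2M\le c\delta M$. With probability at least $1-C/M$, all but $\delta T$ of the tasks $t\in[T/2,T]$ satisfy, for every $w^*$,*
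$$\min\{\mathrm{Train}_t(\widetilde w_t),\mathrm{Test}(\widetilde w_t)\}\ \ge\ c\,\nu^2\Big(\frac{\delta M}{L\log^2M}\Big)^{3-2\zeta}.$$

Fix $m$ and $\delta$. For $\lambda_j=q^j$ with any fixed $q\in(0,1)$, the bound is at least of order $\nu^2T^{3-2\zeta}/\log^6T$. For $\lambda_j=\exp(-j^\alpha)$ with $0<\alpha\le1$, we can take $L=O(M^{1-\alpha})$ and obtain $\nu^2T^{\alpha(3-2\zeta)}/\log^6T$.

For comparison, take $w^*=0$ and Gaussian noise. Theorem 3 of Peng et al. then bounds the training error by $\nu^2(1+t/\gamma_t^2)$. Theorem 1 shows that $\gamma_t^{-2}$ cannot be replaced by a constant, or by any power of $t$ with exponent below $2-2\zeta$.

**Noiseless Labels.** The signal discarded at the first task remains in the label-feature covariance, where it acts like noise.

**Theorem 2.** *In the model of Section 2, fix $m$, $q\in(0,1)$, $\delta\in(0,1/4)$ and a nonzero finitely supported $w^*$. Let $\lambda_j=q^j$ and $\nu=0$. There is $c'>0$, independent of $T$ and $E$, such that for all large $T$, with probability at least $1-\delta$, all but $\delta T$ of the tasks $t\in[T/2,T]$ satisfy*
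$$\min\{\mathrm{Train}_t(\widetilde w_t),\mathrm{Test}(\widetilde w_t)\}\ \ge\ c'\,T^{2-2\zeta}/\log^8T .$$

**Upper Bounds.** The regression problems above are easy, and LoRanPAC's memory supports a stable predictor. Put $k_t'=\lfloor k_t/4\rfloor$ and $w_t'=\tau_{k_t'}(A_t)^+H_{1:t}y_{1:t}$.

**Proposition 1.** *Assume the model of Section 2 and $L\log^2M\le cM$. With probability at least $1-C/M$, for every $t\in[T/2,T]$, both errors are at most*
$$C\big(\nu^2+\lambda_{k_t+1}\|w^*\|^2\big)\ \text{ for }\overline w_t,\qquad C\big(\nu^2+(\lambda_{k_t'+1}+a_t/M)\|w^*\|^2\big)\ \text{ for }w_t'.$$

The predictor $w_t'$ stores more factors than it uses. Simply increasing $\zeta$ does not achieve this, since Theorem 1 applies to every $\zeta<1$.

**Proposition 2.** *In the model of Section 2, fix $m$ and $\varepsilon>0$, and let $w^*=0$ and $\lambda_j=q^j$. There is $C'=C'(\varepsilon,m,\zeta,\kappa)$ with the following property. For every $T$ and $E$, every sufficiently small $q$ (depending on $T,E$), and each $t\in[T/2,T]$, both errors of $\widetilde w_t$ are at most $C'\nu^2t^{3-2\zeta}$ with probability at least $1-\varepsilon$.*

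Thus no larger exponent is possible in Theorem 1.

**Remark 1.** With no truncation, the training error is zero. For each $t<T$, the noise contribution to the test error is $O(\nu^2M_t)$ in probability (Appendix D). On geometric spectra with fixed task size, continual truncation is therefore polynomially worse than no truncation.

## 5 Related Work

**Low-Rank Continual Regression.** Peng et al. (2025) is the closest work. Their inequalities remain valid in our setting, with a small $\gamma_t$. Arockiaraj et al. (2026) give upper bounds for a federated ridge method that also combines exact label statistics with a truncated covariance. Voss et al. (2026) illustrate with a two-coordinate example that a low-rank ridge readout amplifies label correlations outside the retained subspace. Our amplification occurs inside that subspace, on i.i.d. data.

**Incremental SVD.** The update of Brand (2002) can miss leading directions at fixed rank (Arora et al., 2012; Desai et al., 2015). Eftekhari et al. (2018) obtain guarantees under a large spectral gap. Zhang (2026) proves a sharp worst-case reconstruction bound for truncation by a tolerance. These results concern subspace or matrix approximation. We know of no earlier lower bound on regression risk with a proportionally growing rank.

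**Principal Component Regression.** Offline risk bounds are given by Hucker and Wahl (2023) and Kim et al. (2026). The offline half of Proposition 1 is of this known type and serves as a benchmark. Mallinar et al. (2022) relate fast spectral decay to catastrophic overfitting by interpolators. Here the training error diverges too.

**Triangular Random Matrices.** Our comparison laws come from Bartlett's decomposition (Muirhead, 1982). Cheliotis (2014) showed that complex triangular matrices with degrees of freedom in arithmetic progression realize the Muttalib–Borodin ensemble. The model of Section 3 is a real, blockwise analogue with parameter $1/(1-\zeta)$. Our contribution is its comparison with the SVD recursion.

## 6 Conclusion

On Gaussian features with fast-decaying spectra, continual truncation by a fixed percentage has divergent error while offline truncation is stable. Our analysis assumes exact arithmetic and no cap on the rank. It does not cover fixed power-law spectra or the ReLU features used in the experiments of Peng et al. A matching upper bound for each fixed $q$, and the optimal noiseless exponent, remain open.

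## A Overview of the Appendix

Appendix B proves four lemmas, Appendix C the theorems, and Appendix D the upper bounds.

**Notations.** The leading $n\times n$ block of $A$ is $A_{[n]}$, and $\operatorname{pdet}A$ is the product of its nonzero eigenvalues. We put $X=\Lambda^{-1/2}H$, $x=\Lambda^{-1/2}h$ and $S=\Lambda^{-1/2}A\Lambda^{-1/2}$, with matching subscripts. Let $\rho_s=\lambda_{k_s+1}$.

We view a task as $m$ additions of one sample, followed by $b$ deletions of the smallest nonzero eigenpair. The hypothesis $L\log^2M\le cM$ lets us assume that $M$ and $T$ are large.

**Gaussian Facts.** For standard Gaussian $x$ and nonzero $Q\succeq0$,
$$\Pr(x^\top Qx\le\varepsilon\operatorname{tr}Q)\le\sqrt{e\varepsilon},\qquad \Pr\big(x^\top Qx>\operatorname{tr}Q+2\sqrt u\|Q\|_F+2u\|Q\|\big)\le e^{-u}.\tag{2}$$
The first bound is Chernoff's, using $\mathbb E e^{-s x^\top Qx}\le(1+2s\operatorname{tr}Q)^{-1/2}$. The second is due to Laurent and Massart (2000).

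For $n\le N$, the singular values of an $n\times N$ standard Gaussian matrix lie within $\sqrt n+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001). Hence the following event $\Omega$ has probability at least $1-Ce^{-cM}$:

- $\|X_{1:T}\|^2\le K:=CM$.
- For all $t\in[T/2,T]$, the first $k_t$ rows of $X_{2:t}$ have smallest singular value at least $\sqrt{cM}$. So do the first $k_t'$ rows of $X_{\lfloor t/2\rfloor+1:t}$.

On $\Omega$, every intermediate memory satisfies $A\preceq K\Lambda$. Thus task $s$ discards a matrix of norm at most $K\rho_s$.

In particular, for $s=\lfloor t/2\rfloor$ we have $A_t\succeq H_{s+1:t}H_{s+1:t}^\top-TK\rho_sI$. Since $k_s-k_t'\ge cM$, assumption (1) gives $\rho_s\le M^{-3}\lambda_{k_t'}$. Therefore, on $\Omega$,
$$(S_t)_{[k_t']}\succeq cMI\qquad(T/2\le t\le T).\tag{3}$$

## B Auxiliary Lemmas

Say that $A\succeq0$ *covers $n$ at level $\rho$* if $n=0$ or
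$$\rho\operatorname{tr}\big(\Lambda(A+\rho I)^{-1}\big)\le M^{-3}\lambda_n.$$
This property is preserved when $A$ increases or $n$ decreases. Let $P$ project onto the range of $A$. Covering gives $\rho\operatorname{tr}[(A+\rho I)^{-1}]_{[n]}\le M^{-3}$, and always $I-P\preceq\rho(A+\rho I)^{-1}$. Consequently,
$$A_{[n]}\succeq(M^3-1)\rho I,\qquad \det P_{[n]}\ge\tfrac12,\qquad \|\Lambda^{1/2}(I-P)w\|^2\le M^{-3}w^\top\Lambda w,\tag{4}$$
where the last bound holds for $w$ supported on the first $n$ coordinates.

The first lemma shows that the memory covers almost as many coordinates as its rank allows.

**Lemma 1.** *With probability at least $1-C/M$, the event $\Omega$ holds and there are integers $0\le n_1\le\dots\le n_T$ such that $A_s$ covers $n_s$ at level $\rho_s$ for every $s$, and*
$$n_s\le k_s,\qquad \sum_{s\le T}(k_s-n_s)\le CTL\log M.\tag{5}$$

*Proof.* Put $f_s=\operatorname{tr}(\Lambda(A_s+\rho_sI)^{-1})$. The trace of $\Lambda$ on a subspace of codimension $k$ is at least $\lambda_{k+1}$, so $f_s\ge1$. We bound $\sum_s\log f_s$ by following determinants through each task $s$.

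Each of the first $m-b$ samples multiplies the pseudodeterminant by its squared distance from the current range. For the $j$-th sample, this is a Gaussian quadratic form with conditional mean at least $\lambda_{k_{s-1}+j}$.

For each of the last $b$ samples $h$, let $B$ be the rank-$k_s$ truncation of the current matrix. Let $v$ be the component of $h$ in $\ker B$, and let $\sigma^2=\mu_{k_s+1}(B+hh^\top)$. Adding $h$ multiplies the product of the top $k_s$ eigenvalues by at least $\|v\|^2/\sigma^2$.

On $\Omega$ we have $\sigma^2\le K\rho_s$. Also $\sigma^2\le\|v\|^2/(1+h^\top B^+h)$: write $B=YY^\top$ with $Y$ of full column rank, and apply $[Y,h]$ to $(-Y^+h,1)$. Hence
$$(K+1)\|v\|^2/\sigma^2\ \ge\ h^\top B^+h+\|v\|^2/\rho_s\ \ge\ h^\top(B+\rho_sI)^{-1}h.$$
The last form has conditional mean $\operatorname{tr}(\Lambda(B+\rho_sI)^{-1})$. On $\Omega$ this is at least $f_s/(K+1)$, because $B\preceq A_s+K\rho_sI$.

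By (2), with probability at least $1-C/M$, all $M$ of these quadratic forms are at least $M^{-4}$ times their conditional means. Multiplying over all tasks gives
$$M^{-CM}\prod_sf_s^{\,b}\prod_{j\le k_T}\lambda_j\ \le\ \operatorname{pdet}A_T\ \le\ K^{k_T}\prod_{j\le k_T}\lambda_j.$$
Thus $\sum_s\log f_s\le CT\log M$.

For $u\ge s$ we have $A_u+TK\rho_sI\succeq A_s$ and $\rho_u\le\rho_s$. It follows that
$$A_u+\rho_uI\succeq\frac{\rho_u}{(TK+1)\rho_s}(A_s+\rho_sI),\qquad\text{so}\qquad \rho_uf_u\le(TK+1)\rho_sf_s.$$
Let $n_s$ be the number of $j$ with $\lambda_j\ge M^3\max_{u\ge s}\rho_uf_u$. This sequence is nondecreasing, satisfies $n_s\le k_s$, and has the covering property. Moreover $\lambda_{n_s+1}\le M^Cf_s\lambda_{k_s+1}$, so (1) gives $k_s-n_s\le CL\log(Mf_s)$. Summing proves (5). ∎

We next define the comparison laws. For a vector $e$ of nonnegative integers, let $\pi_{r,e}$ be the law of $R^\top R$. Here $R$ is an $r\times E$ upper trapezoidal matrix with positive diagonal and independent entries
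$$R_{aa}^2\sim\chi^2_{\eta_a},\quad \eta_a=r-a+1+e_a,\qquad R_{aj}\sim\mathcal N(0,1)\quad(j>a).$$
We extend $e$ by zeros when $r$ grows. By Bartlett's decomposition, $\pi_{r,0}$ is the law of a sum of $r$ standard Gaussian outer products.

Write $p_a(S)=\det S_{[a]}/\det S_{[a-1]}=R_{aa}^2$. The density of $\pi_{r,e}$ relative to $\pi_{r,0}$ is
$$\frac1{Z_{r,e}}\prod_ap_a^{e_a/2},\qquad Z_{r,e}=\prod_a2^{e_a/2}\frac{\Gamma((r-a+1+e_a)/2)}{\Gamma((r-a+1)/2)}.\tag{6}$$

**Lemma 2.** *Let $r<E$, and let $S\sim\pi_{r,e}$ and $x\sim\mathcal N(0,I)$ be independent. Then $S+xx^\top\sim\pi_{r+1,e}$. The ratios $\beta_a=p_a(S)/p_a(S+xx^\top)$, $a\le r$, are independent $\mathrm{Beta}(\eta_a/2,1/2)$ variables, jointly independent of $S+xx^\top$.*

*Proof.* Append $x^\top$ to $R$, and rotate it with the first row to eliminate $x_1$. The new squared diagonal entry is $\chi^2_{\eta_1+1}$ and is independent of $\beta_1$, by beta–gamma independence. The remaining entries of both rows are independent standard Gaussians, independent of these two variables. Repeat with rows $2,\dots,r$. What remains of $x$, up to sign, is row $r+1$. ∎

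The key step is that an SVD truncation nearly preserves this family of laws. Let $\mathbf 1_n$ be the indicator vector of $\{1,\dots,n\}$.

**Lemma 3.** *Let $1\le r<E$, $n\le r$ and $\rho\ge\lambda_{r+1}$. Suppose $M\ge e_1\ge\dots\ge e_n\ge0$ and $e_a=0$ for $a>n$. Let $S\sim\pi_{r+1,e}$ and $A'=\tau_r(A)$. For every measurable set $\mathcal B$,*
$$\Pr\big(S'\in\mathcal B,\ S\preceq KI,\ A'\text{ covers }n\text{ at level }\rho\big)\le e^{CL\log^2M}K^{(r-n)/2}\,\pi_{r,e+\mathbf 1_n}(\mathcal B).$$

*Proof.* Write $A=A'+dd^\top$, giving $d$ a random sign.

*Step 1: the exact density.* In SVD coordinates, Lebesgue measure on $r\times E$ matrices is
$$2^{-r}\prod_a\sigma_a^{E-r}\prod_{a<a'}(\sigma_a^2-\sigma_{a'}^2)\,d\sigma$$
times the standard invariant volumes on the two singular frames (Edelman and Rao, 2005). Divide this formula for $r+1$ by the one for $r$. When $e=0$, the joint law of $(S',d)$ is then
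$$\pi_{r,0}(dS')\ \frac{|\mathbb S^r|}{2}(\operatorname{pdet}A')^{1/2}\,\varphi(d)\,g_\Lambda(d)\,\mathrm{Leb}_{\ker A'}(dd),\tag{7}$$
where $|\mathbb S^r|$ is the area of the unit $r$-sphere, $g_\Lambda$ is the $\mathcal N(0,\Lambda)$ density on $\mathbb R^E$, and
$$\varphi(d)=\prod_{a\le r}\big(1-\|d\|^2/\mu_a(A')\big)_+ .$$
For general $e$, multiply by (6) for $\pi_{r+1,e}$. We bound each factor on the stated event.

*Step 2: integrating out $d$.* Let $\sigma^2=\mu_r(A')$, let $U$ be an orthonormal basis of the range of $A'$, and put $N=\Lambda(\Lambda+\sigma^2I)^{-1}$. We use $\varphi(d)\le\exp(\frac12-\frac{\|d\|^2}{2\sigma^2})$ and Jacobi's identity
$$\det(U_\perp^\top VU_\perp)=\det V\,\det(U^\top V^{-1}U),\qquad V=\Lambda^{-1}+\sigma^{-2}I.$$
They give
$$\int_{\ker A'}\varphi g_\Lambda\le\frac{2(2\pi)^{-r/2}}{[\sigma^{2r}\det(I+\Lambda/\sigma^2)\det(U^\top NU)]^{1/2}}\le\frac{2(2\pi)^{-r/2}}{[\lambda_1\cdots\lambda_r\det(U^\top NU)]^{1/2}}.$$
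Since $\sigma^2UU^\top\preceq A'\preceq K\Lambda$, we have
$$U^\top NU\succeq(U^\top N^{-1}U)^{-1}\succeq\frac{I}{K+1},\qquad \operatorname{tr}(I-U^\top NU)\le\sum_j\min\Big\{1,\frac{\sigma^2}{\lambda_j},\frac{K\lambda_j}{\sigma^2}\Big\}.$$
By (1), each interval $(z/2,z]$ contains at most $L$ of the $\lambda_j$. The sum is therefore at most $CL\log M$. On $[1/(K+1),1]$ we have $-\log z\le2(1-z)\log(K+1)$. Hence $\det(U^\top NU)\ge e^{-CL\log^2M}$.

*Step 3: the pseudodeterminant.* Let $P=UU^\top$. The range of $A'$ is the orthogonal sum of two spaces. One is the image under $P$ of the first $n$ coordinate directions. The other has dimension $r-n$ and vanishes on those coordinates. Fischer's determinant inequality, (4) and $A'\preceq K\Lambda$ give
$$\operatorname{pdet}A'\le\frac{\det A'_{[n]}}{\det P_{[n]}}\prod_{j=n+1}^rK\lambda_j\le2K^{r-n}\lambda_1\cdots\lambda_r\prod_{a\le n}p_a(S').$$

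*Step 4: the old density and the normalization.* We have $\|d\|^2\le K\rho$. By (4), adding $dd^\top$ multiplies each leading minor of order at most $n$ by at most $1+K/(M^3-1)$. The product $\prod_ap_a^{e_a/2}$ consists of nonnegative powers of these minors, with total exponent $e_1/2$. It therefore increases by a factor of at most 2.

Together, the four steps bound the density of $S'$ relative to $\pi_{r,e+\mathbf 1_n}$ by $e^{CL\log^2M}K^{(r-n)/2}$ times
$$\frac{|\mathbb S^r|}{2}(2\pi)^{-r/2}\frac{Z_{r,e+\mathbf 1_n}}{Z_{r+1,e}}=\frac{2^{-(r-n)/2}\sqrt\pi}{\Gamma((r-n+1)/2)}\le2.\qquad∎$$

Formula (7) also shows that every intermediate whitened memory of rank $r$ has a density relative to $\pi_{r,0}$. Almost surely, then, its leading minors up to order $r$ are positive and its truncations are unique.

**Lemma 4.** *Under the hypotheses of Theorem 1, let $\ell=\lceil C_0L\log^2M/\delta\rceil$ for a sufficiently large constant $C_0$. Put $\Pi_t=H_{2:t}^\top A_t^+H_{2:t}$. With probability at least $1-C/M$, the event $\Omega$ holds and all but $\delta T$ of the tasks $t\in[T/2,T]$ satisfy*
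$$\sum_{j\le\ell}\mu_j(\Pi_t)^2\ge cM(M/\ell)^{3-2\zeta}.$$

*Proof.* Choosing the constant in the hypothesis of Theorem 1 small makes $\ell/M$ as small as needed.

Consider a whitened sample $x$ of task $t+1$, where $T/2\le t<T$, and put $k=k_t$. Let $S$ be the whitened memory just before $x$ is added. The matrix determinant lemma gives
$$F_n:=1+x_{1:n}^\top S_{[n]}^{-1}x_{1:n}=\prod_{a\le n}\beta_a^{-1}.$$
With $u=(1-\zeta)/10$, call this sample *typical* if
$$F_{k-\ell}\ge e^{-u}\big(k/(4\ell)\big)^{1-\zeta}\qquad\text{and}\qquad F_{k-\ell}\ge e^uF_{k-2\ell}.$$

*Step 1: comparison of laws.* Fix a deterministic nondecreasing sequence $(n_s)$ satisfying (5). Kill the process at a deletion in task $s$ if either side condition of Lemma 3 fails with $n=n_s$ and $\rho=\rho_s$.

Apply Lemma 2 at each addition and Lemma 3 at each deletion. Both operations preserve inequalities between measures. By induction, the surviving joint law of the recorded ratios $\beta_a$ and the current memory is bounded by a multiple of a product law. In that product law the ratios are independent Beta variables and the memory has law $\pi_{r,e}$. After task $t$,
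$$e_a=b\,\#\{s\le t:n_s\ge a\}.$$
By (5) and $m\le L$, the logarithm of the total multiple is at most
$$CML\log^2M+Cb\log M\sum_s(k_s-n_s+m)\le CML\log^2M.\tag{8}$$

*Step 2: deviations under the product law.* Since $n_s\le k_s$, we have $e_a\le\zeta(k-a)/(1-\zeta)+b$ for $a\le k$. During the additions of task $t+1$, therefore,
$$\eta_a+2\ell\le\frac{k-a}{1-\zeta}+2m+2\ell\le\frac{k-a+3\ell}{1-\zeta}.$$
It follows that
$$\mathbb E\beta_a^\ell=\prod_{j=0}^{\ell-1}\frac{\eta_a+2j}{\eta_a+2j+1}\le\exp\Big(-\frac{(1-\zeta)\ell}{k-a+3\ell}\Big).$$
The sum of $1/(k-a+3\ell)$ over $a\le k-\ell$ is at least $\log(k/(4\ell))$. Its sum over $k-2\ell<a\le k-\ell$ is at least $1/5$. By Markov's inequality, each sample is atypical with probability at most $2e^{-u\ell}$, independently of the others.

*Step 3: return to the algorithm.* On the event of Lemma 1, the process survives for at least one of at most $(M+1)^T$ sequences. By (8), the probability that this event holds and at least $\delta T/4$ of the tasks considered contain no typical sample is at most
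$$(M+1)^T\,2^T\,e^{CML\log^2M}\,(2e^{-u\ell})^{\delta M/4}\le e^{-M},$$
provided $C_0$ is large. By (5), at most $\delta T/4$ tasks have $k_t-n_t>\ell$. So for all but $\delta T$ values of $t\in[T/2,T]$, task $t+1$ has a typical sample and $A_t$ covers $k_t-\ell$.

*Step 4: small eigenvalues of the memory.* Fix such a task and sample. The block inverse formula shows that
$$Q=S_{[k-\ell]}^{-1}-\big(S_{[k-2\ell]}^{-1}\oplus0\big)$$
is positive semidefinite of rank $\ell$. Since $S\succeq S_t$, we also have $Q\preceq(S_t)_{[k-\ell]}^{-1}$. Typicality gives
$$x_{1:k-\ell}^\top Qx_{1:k-\ell}=F_{k-\ell}-F_{k-2\ell}\ge c(M/\ell)^{1-\zeta}.$$
For every sample, its matrix $Q$ is determined before it arrives. By (2) and $\ell\ge\log^2M$, all these quadratic forms are at most $C\sqrt\ell\,\|Q\|_F$, except with probability $1/M$. Consequently,
$$\sum_{j\le\ell}\mu_j\big((S_t)_{[k-\ell]}^{-1}\big)^2\ge\|Q\|_F^2\ge c(M/\ell)^{2-2\zeta}/\ell.\tag{9}$$

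*Step 5: comparison with the data.* Let $P$ project onto the range of $A_t$. For $w$ supported on the first $k-\ell$ coordinates, $\Omega$ and (4) give
$$\|H_{2:t}^\top Pw\|\ge\big(\sqrt{cM}-\sqrt{KM^{-3}}\big)\|\Lambda^{1/2}w\|,\qquad (Pw)^\top A_tPw=w^\top A_tw.$$
The nonzero eigenvalues of $\Pi_t$ are those of the Rayleigh quotient $\|H_{2:t}^\top v\|^2/(v^\top A_tv)$ on the range of $A_t$. The min–max principle yields $\mu_j(\Pi_t)\ge cM\mu_j\big((S_t)_{[k-\ell]}^{-1}\big)$. Combining this with (9) proves the lemma. ∎

## C Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The matrix $\widehat\Pi=H_{1:t}^\top A_t^+H_{1:t}$ contains $\Pi_t$ as a principal submatrix. Keeping only the noise contribution to each error gives
$$\mathrm{Train}_t(\widetilde w_t)\ge\frac{\nu^2}{M}\|\widehat\Pi-I\|_F^2,\qquad \mathrm{Test}(\widetilde w_t)\ge\nu^2\|\Lambda^{1/2}A_t^+H_{1:t}\|_F^2\ge\frac{\nu^2}{K}\|\widehat\Pi\|_F^2.$$
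For the tasks of Lemma 4, $\|\widehat\Pi\|_F^2\ge cM(M/\ell)^{3-2\zeta}\ge4M$. Since $\|I\|_F\le\sqrt M$, both bounds follow. ∎

*Proof of Theorem 2.* In this proof, constants may depend on all the fixed parameters. Condition (1) holds with constant $L$, so $\ell\asymp\log^2T$.

Write $H_1H_1^\top=A'+dd^\top$, where $A'=\tau_{m-1}(H_1H_1^\top)$. Let $\mathcal F$ be generated by $A',H_2,\dots,H_T$. All $A_t$, $\Pi_t$ and $G_t-dd^\top$ are $\mathcal F$-measurable.

*Step 1: the law of the first discarded vector.* Put $z=\Lambda^{-1/2}d$ and
$$\mathcal U=\Lambda^{1/2}\operatorname{range}(A')\subseteq\operatorname{range}(\Lambda X_1).$$
By (7), given $\mathcal F$, the vector $z$ has density proportional to $\varphi\le1$ relative to the standard Gaussian on $\mathcal U^\perp$. Anderson's inequality (1955) says that adding an independent Gaussian to a centered Gaussian cannot increase the probability of a centered ball. The normalizing constant is therefore at least
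$$2^{-m}\Pr\Big(\sum_{j\ge1}q^jg_j^2\le\tfrac12\mu_{m-1}(A')\,\Big|\,A'\Big)>0,$$
where the $g_j$ are fresh standard Gaussians.

With probability at least $1-\delta/3$, the following hold for some $c>0$ independent of $T$ and $E$:
$$\mu_{m-1}(A')\ge c,\qquad \sigma_{\min}(\Lambda X_1)\ge c,\qquad \operatorname{dist}(\Lambda^{1/2}w^*,\mathcal U)\ge c.\tag{10}$$
To see this, restrict $H_1$ to its first $j_0$ rows, where $j_0>m$ is fixed and covers the support of $w^*$. The restriction gives an almost surely positive lower bound on each quantity, with a law independent of $T$ and $E$. On (10), the conditional density of $z$ is at most $C$.

*Step 2: an amplified direction.* Apply Lemma 4 with $\delta/2$ and take one of its tasks. Let $u$ be a top unit eigenvector of $\Pi_t$. Its eigenvalue satisfies $\theta\ge c(M/\ell)^{2-\zeta}$. For $\xi=\Lambda^{1/2}A_t^+H_{2:t}u$ we have $X_{2:t}^\top\xi=\theta u$ and $\xi^\top S_t\xi=\theta$. Hence, for large $T$,
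$$\|\xi\|^2\ge\theta^2/K,\qquad \xi^\top S_t\xi\le\|\xi\|^2.$$
By (3) and $S_t\preceq KI$, the coordinates of $\xi$ beyond $k_t'$ must have norm at least $c\|\xi\|$. By (10), a unit vector of $\mathcal U$ has norm at most $Cq^{k_t'}\sqrt K=o(1)$ on those coordinates. Thus
$$\operatorname{dist}(\xi,\mathcal U)^2\ge c\theta^2/K\ge cM^{3-2\zeta}/\ell^{4}.\tag{11}$$

*Step 3: anti-concentration.* Both (10) and (11) are $\mathcal F$-measurable. Since $\widetilde w_t=A_t^+G_tw^*$,
$$p(z):=u^\top H_{2:t}^\top(\widetilde w_t-w^*)=\langle\xi,z\rangle\langle\Lambda^{1/2}w^*,z\rangle+\text{an }\mathcal F\text{-measurable term}.$$
The variance of a product of two centered jointly Gaussian variables is at least the product of their variances. Under the Gaussian on $\mathcal U^\perp$, it follows that $\mathbb Ep^2\ge cM^{3-2\zeta}/\ell^4$.

A quadratic polynomial of a Gaussian vector satisfies $\Pr(p^2\le\varepsilon\,\mathbb Ep^2)\le C\varepsilon^{1/4}$ (Carbery and Wright, 2001). The density bound transfers this estimate to the conditional law of $z$.

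Choose $\varepsilon$ small and apply Markov's inequality to the number of failing tasks. Except with probability $\delta/3$, at most $\delta T/2$ further tasks violate $p^2\ge c\varepsilon M^{3-2\zeta}/\ell^4$. For the remaining tasks, $\mathrm{Train}_t\ge p^2/M$ and $\mathrm{Test}\ge p^2/K$ give the claim. ∎

## D Additional Theoretical Results

Every predictor satisfies $\mathrm{Train}_t\le2\|X_{1:t}\|^2\,\mathrm{Test}/M_t+2\nu^2$. It therefore suffices to bound test errors.

*Proof of Proposition 1.* Work on $\Omega$, with $(A,j)=(G_t,k_t)$ or $(A_t,k_t')$. In both cases $S\preceq KI$ and $S_{[j]}\succeq cMI$, using (3) in the second. Splitting a vector after coordinate $j$ gives
$$M\Lambda\preceq C(A+M\lambda_{j+1}I),\qquad \mu_j(A)\ge cM\lambda_j.$$
Let $B=\tau_j(A)$, let $P$ project onto its range, and put $D=G_t-A$. The two inequalities imply $\|\Lambda^{1/2}B^+\Lambda^{1/2}\|\le C/M$. Now decompose
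$$B^+H_{1:t}y_{1:t}-w^*=-(I-P)w^*+B^+Dw^*+B^+H_{1:t}\epsilon_{1:t}.$$
We bound the squared $\Lambda$-norm of each term.

- The first is at most $C\lambda_{j+1}\|w^*\|^2$, because $\mu_{j+1}(A)\le K\lambda_{j+1}$.
- The second is at most $C\|D\|\|w^*\|^2/M$, because $0\preceq D\preceq K\Lambda$.
- The third has expectation at most $\nu^2jK(C/M)^2\le C\nu^2$.

Finally, $D=0$ in the offline case and $\|D\|\le a_t$ in the other. ∎

*Proof of Proposition 2.* Fix $X_{1:T}$ and let $q\to0$. For a trapezoidal $R$ with $r+1$ rows and positive diagonal, the top $r$-dimensional eigenspace of $R\Lambda R^\top$ tends to the span of the first $r$ coordinate vectors. Indeed, the first $r$ columns contribute at least order $q^r$ on that span, while the others contribute $O(q^{r+1})$. This convergence is locally uniform in $R$.

By induction, each deletion converges almost surely to deletion of the last row. By Lemma 2, $S_t$ tends to a matrix $S^0\sim\pi_{k,e}$, where $k=k_t$ and $e_a=b\,\#\{s\le t:k_s\ge a\}$. In particular,
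$$\eta_a\ge\max\Big\{\frac{k-a+1}{1-\zeta},\ k-a+2\Big\}.$$

Write the factor of $S_t$ as $R_1[I,Y]$ with $R_1$ square, and split $\Lambda=\Lambda_1\oplus\Lambda_2$ accordingly. With $V=\Lambda_2Y^\top\Lambda_1^{-1}\to0$, direct computation gives
$$\Lambda^{1/2}A_t^+\Lambda^{1/2}=WW^\top,\qquad W=\begin{bmatrix}I\\ V\end{bmatrix}(I+YV)^{-1}R_1^{-1}.$$
Thus $\operatorname{tr}(\Lambda A_t^+)\to\operatorname{tr}\big((S^0_{[k]})^{-1}\big)$.

For a fresh standard Gaussian $x\in\mathbb R^k$, we have $1+x^\top(S^0_{[k]})^{-1}x=\prod_{a\le k}\beta_a^{-1}$. The last factor is bounded in probability, and
$$\mathbb E\prod_{a<k}\beta_a^{-1}=\prod_{a<k}\Big(1+\frac1{\eta_a-2}\Big)\le Ck^{1-\zeta}.$$
By Markov's inequality and (2), the limiting trace is $O(t^{1-\zeta})$ in probability, uniformly in $t$. The claim follows from $\mathrm{Test}(\widetilde w_t)\le\nu^2\|X_{1:t}\|^2\big(\operatorname{tr}(\Lambda A_t^+)\big)^2$. ∎

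*Proof of Remark 1.* The untruncated solution interpolates, and its noise contribution is $\nu^2\operatorname{tr}(\Lambda G_t^+)$. Let $h$ be a fresh sample and let $\Xi$ be the Gram matrix of $[h,H_{1:t}]$. Its bottom eigenvector $v$, with a random sign, is uniform on the sphere in $\mathbb R^{M_t+1}$. The block inverse formula gives
$$1+h^\top G_t^+h=\frac{(\Xi^{-2})_{11}}{((\Xi^{-1})_{11})^2}\le\frac{\|\Xi^{-1}\|}{(\Xi^{-1})_{11}}\le v_1^{-2}.$$
The right side is $O(M_t)$ in probability, and (2) transfers this bound to $\operatorname{tr}(\Lambda G_t^+)$. ∎
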